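# A Random-coefficient Substitute for the Independence Condition in Dimension Folding via Distance Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension folding by distance covariance assumes that the reduced predictor $Z$ is independent of the rest of the matrix. This assumption is usually defended by the approximate normality of typical projections. We ask what that normality really implies. Suppose the predictor has identity covariance, both of its dimensions diverge, and its typical foldings are asymptotically standard normal. Independence can then fail completely. Nevertheless, for most folding subspaces, every other folding of fixed size is asymptotically of the form $CZ+W$, where the random pair $(C,W)$ is independent of $Z$. For structural dimensions $(1,1)$, under conditions on the link and the sample size, it follows that the distance covariance estimator is consistent for most subspaces unless the link is even. For an even link, no estimator succeeds for all such predictors.

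## Keywords

distance covariance, independence condition, random projection, sufficient dimension folding

## 1 INTRODUCTION

Sufficient dimension folding, introduced by Li et al [13], replaces a matrix predictor $X$ by a small matrix $\alpha^TX\beta$ without losing information about the response. Sheng and Yuan [17] estimated $\alpha$ and $\beta$ by maximizing distance covariance (DCOV; [19]). Their theory requires $\alpha^TX\beta$ to be independent of the orthogonal part of $X$. Following Sheng and Yin [15], they suggested that this may hold asymptotically when $X$ has many entries.

Such suggestions come from the theory of random projections. Diaconis and Freedman [3] showed that most projections of a high-dimensional vector are nearly normal under weak conditions, and Dümbgen and Zerial [4] proved the conditions necessary. An optimizer, however, compares the true projection with all others, including exceptional ones that depend on the truth. The closest results that allow for this are those of Hall and Li [8], Leeb [12], and Steinberger and Leeb [18]. For vectors with a density, under further moment conditions, they obtain nearly linear conditional means, and in [12, 18] nearly constant conditional variances. Two conditional moments do not determine DCOV. Adaptively chosen projections of normal samples were studied in [1, 14]. Methods for index models with nonnormal predictors have used a known score function [21], elliptical symmetry [6], or a known link together with symmetry or closeness to normality [2].

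In this article, we ask what normality of typical foldings implies about their joint law with an arbitrary competitor, and whether that is enough for DCOV. For standardized predictors with both dimensions large, the answer to the first question is a linear model with random coefficients. No density and no moment beyond the second is needed. The random slope can be a hidden sign, so neither approximate independence nor joint normality holds in general. For one-dimensional foldings, we show that a hidden sign is the only thing that can mislead DCOV, and that it does so only for links that would defeat any method.

Section 2 states the results. Section 3 gives three models that show their limits, and Section 4 is a short discussion. The main proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 Overview of folded DCOV

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{op}$ for the operator norm. A matrix is identified with its vectorization when convenient.

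Let $X$ be a $p\times q$ random matrix and let $Y\in\mathbb R^\ell$. Suppose $Y$ depends on $X$ only through
$$Z=vec(\alpha^TX\beta),$$
where $\alpha\in\mathbb R^{p\times d_l}$ and $\beta\in\mathbb R^{q\times d_r}$ have orthonormal columns. The independence condition of [17] says that $Z$ is independent of the projection of $vec(X)$ on the orthogonal complement of $\mathrm{Span}(\beta\otimes\alpha)$.

For a real variable $V$ with $E|V|+E|Y|<\infty$, DCOV is given by
$$\mathcal V^2(V,Y)=\int\left|Ee^{iuV+iv^TY}-Ee^{iuV}\,Ee^{iv^TY}\right|^2\frac{du\,dv}{c_1c_\ell\,u^2|v|^{1+\ell}},\tag{1}$$
where $c_\ell$ is defined by $\int(1-\cos v^Ty)|v|^{-1-\ell}dv=c_\ell|y|$. The sample version $\mathcal V_n$ is (1) evaluated at the empirical law of $n$ independent observations [19]. With $d=\min(d_l,d_r)$, let
$$T_n\in\arg\max\left\{\mathcal V_n(\langle T,X\rangle,Y):\ \|T\|=1,\ \mathrm{rank}(T)\le d\right\}.\tag{2}$$
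When $d_l=d_r=1$, we have $T_n=\alpha_n\beta_n^T$, and $(\alpha_n,\beta_n)$ is exactly the estimator of [17]. Both data analyses in [17] use these dimensions.

The sizes $p,q$ and the law of $X$ depend on $n$, while $d_l$ and $d_r$ are fixed. Give $(\alpha,\beta)$ the product of the uniform distributions. A limit statement holds *for most* $(\alpha,\beta)$ if there are sets $\mathbb G_n$, with probability tending to one, such that it holds along every sequence $(\alpha,\beta)\in\mathbb G_n$. Throughout, $G\sim N(0,I_{d_ld_r})$.

### 2.2 The joint law of two foldings

**Assumption 1.** $EX=0$ and $\mathrm{cov}(vec(X))=I$.

**Assumption 2.** $\|X\|^2/(pq)\to1$ and $\|X\|_{op}^2/(pq)\to0$ in probability.

For a nonsingular separable covariance, Assumption 1 amounts to standardizing rows and columns. The operator norm bound in Assumption 2 is a weak form of the incoherence used in matrix recovery [7], and it forces $\min(p,q)\to\infty$. Assumption 2 is exactly the premise of the normality argument.

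**Proposition 1.** *Suppose Assumption 1 holds and $\min(p,q)\to\infty$. Then $Z$ converges in law to $G$ for most $(\alpha,\beta)$ if and only if Assumption 2 holds.*

Fix $d_1$ and $d_2$. Let $\mathcal R$ be the set of laws of
$$(G,\ CG+W),$$
where $C$ is a random $d_1d_2\times d_ld_r$ matrix, $W$ is a random vector, and $(C,W)$ is independent of $G$. Let $d_{BL}$ be the bounded Lipschitz metric.

**Proposition 2.** *Under Assumptions 1 and 2, for most $(\alpha,\beta)$,*
$$\sup_{a,b}\ d_{BL}\Big(\mathrm{Law}\big(Z,\ vec(a^TXb)\big),\ \mathcal R\Big)\to0,\tag{3}$$
*where $a\in\mathbb R^{p\times d_1}$ and $b\in\mathbb R^{q\times d_2}$ range over all matrices with orthonormal columns. The set $\mathcal R$ is weakly closed.*

The competitor $(a,b)$ may depend on $(\alpha,\beta)$ in any way, and $a^TXb$ need not be close to normal. The independence condition would make $C$ constant. Model 1 below shows that both $C$ and $W$ can have essentially arbitrary laws.

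### 2.3 Asymptotic properties of the estimator

**Assumption 3.** $Y=F(Z,\varepsilon)$, where $\varepsilon$ is independent of $X$ and of $G$, and neither $F$ nor the law of $\varepsilon$ depends on $n$. Almost surely, $F(\cdot,\varepsilon)$ is continuous at $G$. Also $|F(z,\varepsilon)|\le(1+|z|^2)F_0(\varepsilon)$ with $EF_0(\varepsilon)<\infty$.

**Assumption 4.** The sample mean $\bar X$ satisfies $E\|\bar X\|_{op}\to0$.

Under Assumption 1, Assumption 4 always holds if $n/(pq)\to\infty$. If $\|X\|_{op}$ is bounded by a constant times $p+q$, it suffices that $n/\{(p+q)\log(p+q)\}\to\infty$, by the matrix Bernstein inequality ([20], Theorem 6.1.1).

Put $Y_0=F(G,\varepsilon)$ and $\Gamma(c)=\mathcal V(\langle c,G\rangle,Y_0)$ for $c\in\mathbb R^{d_l\times d_r}$. Let $\mathcal M$ be the set of maximizers of $\Gamma$ on $\{\|c\|=1\}$.

**Proposition 3.** *Suppose Assumptions 1–4 hold, and distinct elements $c\in\mathcal M$ give distinct laws of $(\langle c,G\rangle,Y_0)$. Then, for most $(\alpha,\beta)$,*
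$$\min_{c\in\mathcal M}\|T_n-\alpha c\beta^T\|\xrightarrow{P}0.$$

In particular, if $d_l=d_r$ and the elements of $\mathcal M$ are invertible, the singular subspaces of $T_n$ recover both $\mathrm{Span}(\alpha)$ and $\mathrm{Span}(\beta)$.

When $d_l=d_r=1$, we have $\mathcal M=\{1,-1\}$. Call the link *even* if $(G,Y_0)$ and $(-G,Y_0)$ have the same law.

**Corollary 1.** *Suppose Assumptions 1–4 hold, $d_l=d_r=1$, and $Y_0$ is not independent of $G$. Then the following hold for most $(\alpha,\beta)$.*

*(i) For a new observation $X$, $|\alpha_n^TX\beta_n|-|\alpha^TX\beta|\xrightarrow{P}0$.*

*(ii) If the link is not even, $\|(\beta_n\otimes\alpha_n)(\beta_n\otimes\alpha_n)^T-(\beta\otimes\alpha)(\beta\otimes\alpha)^T\|\xrightarrow{P}0$.*

Part (ii) does not rely on the first two inverse moments. For example, a binary response with
$$P(Y=1\mid Z=z)=\tfrac12+\tfrac14(\sin2z-2e^{-3/2}\sin z)$$
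is covered, although $E(G\mid Y_0)=0$ and $E(G^2\mid Y_0)=1$.

For an even link, part (i) still recovers $|Z|$. The subspace itself may be beyond the reach of any method.

**Proposition 4.** *Let $d_l=d_r=1$ and $\min(p,q)\to\infty$. There is a predictor satisfying Assumptions 1 and 2 with the following property. For every even link and every unit-vector estimator $\hat\alpha$, based on samples of any size, $E(\hat\alpha^T\alpha)^2\to0$. The expectation is over the data and over uniform $(\alpha,\beta)$.*

## 3 ANALYTICAL STUDIES

*Model 1: Independence fails.* Let $d_l=d_r=1$ and $\min(p,q)\to\infty$. Split the rows into $k$ blocks whose sizes differ by at most one, where $k\to\infty$ and $k=o(p)$. Let $P_j$ be the coordinate projection on block $j$. Set
$$X=\sqrt k\,P_\xi\,\Xi,$$
where $\xi$ is uniform on $\{1,\dots,k\}$ and $\Xi$ is an independent matrix of independent $N(0,1)$ entries. Assumption 1 holds. So does Assumption 2, by the law of large numbers and the bound $E\|X\|_{op}\le\sqrt k(\lceil p/k\rceil^{1/2}+q^{1/2})$.

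For most $\alpha$, the unit vector $a=\sum_j(-1)^jP_j\alpha$ is asymptotically orthogonal to $\alpha$. Yet $a^TX\beta=(-1)^\xi Z$, so the orthogonal part of $X$ asymptotically determines $|Z|$.

More generally, let $(C,W)$ be any real pair with $EW=0$ and $EC^2+EW^2=1$. Fix a typical realization $(c_j,w_j)_{j\le k}$ of a sample from its law, and center the $w_j$. Put $s^2=Ew_\xi^2$. If $s>0$, replace the entry $x_{11}$ by $w_\xi/s$, which preserves both assumptions. For most $(\alpha,\beta)$, the matrix
$$T=\sum_jc_jP_j\alpha\beta^T+se_1e_1^T$$
has rank at most two and norm tending to one. Moreover, $\langle T,X\rangle=c_\xi Z+w_\xi+o_P(1)$, and the conditional law of $Z$ given $\xi$ tends to $N(0,1)$ in probability. Thus every such $(C,W)$ occurs as a limit.

*Model 2: A large product $pq$ is not enough.* Fix $q\ge1$, let $d_l=d_r=1$, and let $p\to\infty$ through multiples of $q$. Let $X$ have a single nonzero $q\times q$ block, at a uniform position $\xi$. This block equals $\sqrt p\,O$, where $O$ is an independent uniform orthogonal matrix. Assumption 1 holds.

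Write $\alpha_{(j)}$ for the blocks of $\alpha$. Then $Z=\sqrt p\,|\alpha_{(\xi)}|\,\omega$, where $\omega$ is independent of $\xi$ and is distributed as a coordinate of a uniform unit vector in $\mathbb R^q$. For most $\alpha$, the factor $\sqrt p\,|\alpha_{(\xi)}|$ converges in law to $\chi_q$, and its mean converges as well. So $Z$ is asymptotically $N(0,1)$.

Take $Y=\mathrm{sign}(Z)$, which is not an even link. Let primes denote independent copies. For $V=R\omega$, with $R\ge0$ independent of $\omega$,
$$\mathcal V^2(V,Y)=-E\big(|V-V'|YY'\big)=E\min(|V|,|V'|)\le ER\cdot E\min(|\omega|,|\omega'|).$$
The last step is Jensen's inequality, and it is an equality for constant $R$. At the true directions, $ER\to E\chi_q<\sqrt q$. The unit vector $a$ with blocks $\sqrt{q/p}\,\alpha_{(j)}/|\alpha_{(j)}|$ gives $a^TX\beta=\sqrt q\,\omega$, and so beats the truth by a fixed margin. By the continuity of DCOV shown in the Appendix, even the population maximizers stay away from $\pm\alpha\beta^T$.

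*Model 3: Folding is needed for consistency.* Let $p=q=2^j$. The $j$-fold Kronecker products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
are orthogonal matrices that form an orthogonal basis of $\mathbb R^{p\times p}$. Let $X$ be $\sqrt p$ times a uniformly chosen one, with a random sign, and let $Y=\mathrm{sign}(\alpha^TX\beta)$. By Corollary 1, folded DCOV is consistent for most $(\alpha,\beta)$ once $n/(p\log p)\to\infty$.

Every odd function of $X$ is linear on its support. Hence $Y$ itself is a linear form in $vec(X)$ with a unit coefficient vector. It attains $\mathcal V^2(Y,Y)=1$, whereas $\mathcal V^2(Z,Y)\to E\min(|G|,|G'|)<1$. The unfolded method of [15, 16] therefore fails here even with infinite data.

## 4 DISCUSSION

For large standardized matrices, normality of typical foldings implies a random-coefficient linear model. For structural dimensions $(1,1)$, under Assumptions 1–4, folded DCOV is consistent for most subspaces, whatever the predictor, for exactly those links for which any estimator is.

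The proof of Proposition 2 uses Assumption 2 only to obtain (A3) and (A5) below. For a standardized vector predictor ($q=1$), these follow by truncation from $|X|^2/p\to1$ in probability and $E|X^TX'|^3=o(p^2)$. So (3) also holds for vectors under those two conditions. For matrices, the required truncated third moment bound is automatic.

Our results concern global maximizers and give no rates. Proposition 2 describes the whole joint law, but only in the weak topology, so it does not imply the conditional moment bounds of [12, 18]. For structural dimensions other than $(1,1)$, we make no claim about the multivariate criterion of [17]; Proposition 3 concerns the scalar criterion (2).

## APPENDIX A

The letter $K$ denotes constants that do not depend on $n$. A prime marks a quantity computed from an independent copy of $X$. We write $g$ for a standard normal vector independent of $X$.

### Proof of Proposition 1

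Sufficiency is contained in Proposition 2. For necessity, average over $(\alpha,\beta)$, and represent their first columns as normalized standard normal vectors $g$ and $h$. Then $g^TXh/\sqrt{pq}$ converges in law to $N(0,1)$. Given $(X,h)$, it is normal with variance $S=|Xh|^2/(pq)$. Thus $Ee^{-t^2S/2}\to e^{-t^2/2}$ for all $t$, so $S\to1$ in probability.

Given $X$, the variable $S$ is a weighted sum of independent $\chi_1^2$ variables. The weights $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $X^TX/(pq)$. Since $P(|S-1|\le\epsilon\mid X)\le K\sqrt{\epsilon/\lambda_1}$, we get $\lambda_1\to0$ in probability. Finally, $\prod_j(1+2\lambda_j)^{-1/2}=E(e^{-S}\mid X)\to e^{-1}$ in probability, which gives $\sum_j\lambda_j\to1$. ∎

### Proof of the random-coefficient representation

The aim is a Stein identity for $Z$ that holds uniformly over competitors. Covering all competitors takes exponentially many balls, too many for a direct union bound. We show that far fewer are needed to cover the relevant remainders.

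In this subsection $E$ acts only on $X$ and $X'$, and $\|f\|_1$, $\|f\|_2$, $\|f\|_\infty$ refer to the law of $X$. By symmetry we may assume $p\ge q$.

*Truncation.* Replacing $X$ by $0$ on an event of probability $o(1)$ changes (3) by $o(1)$. So we may assume, for some $\delta\to0$, that
$$E\langle T,X\rangle^2\le\|T\|^2\ \text{ for all }T,\qquad\|X\|^2\le2pq,\qquad\|X\|_{op}\le\delta\sqrt{pq}.\tag{A1}$$

For a uniform unit vector $u\in\mathbb R^q$ and any $q\times q$ matrix $H$,
$$E_u|u^THu-\mathrm{tr}(H)/q|^3\le K(\|H\|/q)^3.\tag{A2}$$
Indeed, if $H_0$ is the traceless symmetric part of $H$, then $E_g|g|^6\,E_u|u^TH_0u|^3=E_g|g^TH_0g|^3\le K\|H_0\|^3$.

Let $U_j=X\beta_j$, where $\beta_j$ is the $j$th column of $\beta$. Apply (A2) to $H=X^TX/p$, with $u=\beta_j$ and with $u=(\beta_j\pm\beta_l)/\sqrt2$. Since $\|H\|/q\le\sqrt2\delta$, we get $U_j^TU_l/p\to1\{j=l\}$ in probability, jointly in $(X,\beta)$.

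Next put
$$r_j=U_j^TU_j'/p,\qquad r_0=\langle X,X'\rangle/(pq),\qquad\zeta=\|X^TX'\|/(pq).$$
By (A1), $Er_0^2\le1/(pq)$, $E\zeta^2\le1/p$ and $\zeta\le\sqrt2\delta$. Also $\min(r_j^2,|r_j|^3)\le4r_0^2+8|r_j-r_0|^3$. Applying (A2) to $H=X^TX'/p$ gives
$$p\,E_\beta E\min(r_j^2,|r_j|^3)\le4/q+K\delta\to0.$$

By Markov's inequality, both conclusions hold conditionally on $\beta$, for most $\beta$. Fix such a sequence $\beta$, and replace $X$ by $0$ whenever some $|U_j|^2>2p$. Then (A1) persists, $|r_j|\le2$, and
$$|U_j|^2\le2p,\qquad U_j^TU_l/p\xrightarrow{P}1\{j=l\},\qquad pE|r_j|^3\to0.\tag{A3}$$
The supremum in (3) is continuous in $(\alpha,\beta)$. By Fubini's theorem, it suffices to show that it tends to zero in probability over $\alpha$, for each such sequence $\beta$.

*Notation and basic bounds.* Let $(U,r)$ stand for any $(U_j,r_j)$, and note that $Er^2\le2/p$. Hölder's inequality gives
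$$pE(|r|\kappa)\le(pE|r|^3)^{1/3}(pE\kappa^{3/2})^{2/3}=o(1),\tag{A4}$$
uniformly over functions $\kappa(X,X')$ with $0\le\kappa\le K$ and $E\kappa\le K/p$.

Let $k=d_r+d_2$ and $m=k(p+q)\le2kp$. For $\theta\in\mathbb R^m$ consisting of $k$ pairs $(x_j,z_j)\in\mathbb R^p\times\mathbb R^q$, put
$$V_\theta=\sum_{j=1}^kx_j^TXz_j=\tfrac12\theta^TM\theta,\qquad M=I_k\otimes\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad D_\theta=M\theta.$$
By (A1), for every $x\in\mathbb R^m$,
$$\|M\|_{op}\le\delta p,\quad\|M\|\le Kp,\quad E\langle M,M'\rangle^2\le Kp^2,\quad E(x^TD_\theta)^2\le|x|^2|\theta|^2.\tag{A5}$$
Hence $\|V_\theta\|_2\le|\theta|^2$, $E|D_\theta|^2\le m|\theta|^2$ and $E(D_\theta^TD_\theta')^2\le m|\theta|^4$. By duality, for complex functions $f$ of $X$,
$$|E(fU)|\le\|f\|_2,\qquad\|E(fUD_\theta^T)\|\le\sqrt{2p}\,|\theta|\,\|f\|_2.\tag{A6}$$
For real $f$, we also have $\|E(fUD_\theta^T)\|_{op}\le|\theta|\,\|f\|_\infty$. Below, $R\ge1$ is fixed.

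**Definition 1.** A sequence of sets in normed spaces is *small* if, for every $\epsilon>0$, it can be covered by $e^{o(p)}$ balls of radius $\epsilon$.

The first lemma is a version of the Gaussian shift argument behind the dual Sudakov inequality ([11], Section 3.3). Latała [9] used that argument for multilinear forms.

**Lemma 1.** *Let $\{S_\lambda\}$ be a family in a normed space and let $t>0$. Suppose each $\lambda$ has a point $\theta_\lambda$ with $|\theta_\lambda|\le R$ and a Borel set $\Omega_\lambda\subset\mathbb R^m$ with $P(\theta_\lambda+tg\in\Omega_\lambda)\ge1/2$. Suppose that, for each $y$, the set $\{S_\lambda:y\in\Omega_\lambda\}$ is covered by $N_0$ balls of radius $\epsilon$. Then the family is covered by at most $4N_0e^{R^2/t^2}$ balls of radius $2\epsilon$ with centers in the family.*

**Proof of Lemma 1.** The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives $P(tg\in\Omega_\lambda)\ge e^{-R^2/t^2}/4$. Consider members whose mutual distances exceed $2\epsilon$. Each $y$ lies in at most $N_0$ of their sets $\Omega_\lambda$, so there are at most $4N_0e^{R^2/t^2}$ of them. A maximal such collection gives the cover. ∎

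**Lemma 2.** *The class $\mathcal Q=\{U^TAD_\theta/p:\ A\in\mathbb R^{p\times m},\ \|A\|_{op}\le1,\ |\theta|\le R\}$ is bounded in $L^2$ and small in $L^1$.*

**Proof of Lemma 2.** Boundedness follows from $|U^TAD_\theta|/p\le\sqrt{2/p}\,|D_\theta|$.

We first show that $\mathcal Q_y=\{U^TAD_y/p:\|A\|_{op}\le1\}$ is small, uniformly over bounded $y$. Replacing $D_y$ by $\tilde D=D_y1\{|D_y|^2\le Lp\}$ costs at most $K/\sqrt L$ in $L^1$. Since $\|A\|\le\sqrt p$, the truncated class lies in the image of the Frobenius unit ball under
$$\Lambda:A\mapsto U^TA\tilde D/\sqrt p\in L^2.$$
By (A6), the singular values $s_j$ of $\Lambda$ are bounded. The operator $\Lambda\Lambda^*$ has kernel $pr\tilde r$, where $\tilde r=\tilde D^T\tilde D'/p$. So (A4) with $\kappa=\tilde r^2$ gives
$$\sum_js_j^4=p^2E(r^2\tilde r^2)\le2p^2E(|r|\tilde r^2)=o(p).$$
The image is therefore an ellipsoid with bounded semiaxes, of which only $o(p)$ exceed any given $\epsilon$. It is small by the usual volume bound. As $L$ is arbitrary, $\mathcal Q_y$ is small.

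Now fix $\sigma>0$, and let $t=\sigma/\sqrt p$ and $y=\theta+tg$. Then
$$E_gE\{U^TA(D_y-D_\theta)/p\}^2\le2\sigma^2\delta^2,\qquad E_g|y|^2\le R^2+2k\sigma^2.$$
For large $n$, with probability at least $1/2$, we thus have $|y|\le K$ and $U^TAD_\theta/p$ lies within $\epsilon$ of $\mathcal Q_y$. By Lemma 1, $\exp\{R^2p/\sigma^2+o(p)\}$ balls of radius $4\epsilon$ cover $\mathcal Q$. Since $\sigma$ is arbitrary, $\mathcal Q$ is small. ∎

**Lemma 3.** *Let $\mathcal F$ be a class of complex functions of $X$, bounded by one and small in the supremum norm. For $|\theta|\le R$ and $w,v\in\mathcal F$, put*
$$S=E\{(we^{iV_\theta}-ivV_\theta)U\},\qquad\Delta=p^{-1/2}\|E\{(we^{iV_\theta}-v)UD_\theta^T\}\|.$$
*Fix $\eta\in(0,1)$, and let $\alpha_l$ be a column of $\alpha$. With probability tending to one, $|\alpha_l^TS|\le16R^3\sqrt\eta$ simultaneously for all $(\theta,w,v)$ with $\Delta\le\eta$.*

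**Proof of Lemma 3.** Put $\sigma=\eta^{-1/2}$, $t=\sigma/\sqrt p$ and $y=\theta+tg$. We show that $S$ can be approximately computed from $y$, $w$ and $v$. We have $V_y=V_\theta+N$, where
$$N=N_1+N_2,\qquad N_1=tg^TD_\theta,\qquad N_2=\tfrac12t^2g^TMg.$$
Write $\approx$ between two $\mathbb C^p$-valued functions of $g$ whose difference tends to zero in $L^2(g)$, uniformly in $(\theta,w,v)$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $(-\infty,L]$ and zero on $[2L,\infty)$. The constant $L$ is chosen below. Put
$$h(x)=\chi(x)e^{\sigma^2x/2},\qquad\tau=|D_\theta|^2/p,\qquad\rho=\det(I+t^4X^TX)^{k/2}.$$
The function $h$ is bounded and Lipschitz, and $1\le\rho\le e^{k\sigma^4}$. Define the bounded function $f=w\rho h(\tau)e^{iV_\theta}$, and let $\Phi(g)=E(fe^{iN}U)$.

*Step 1: $\Phi$ is nearly affine.* By Hermite expansion, the squared $L^2(g)$ distance from $\Phi$ to the affine functions is at most $\frac12E_g\|\nabla^2\Phi\|^2$. We have $\nabla^2e^{iN}=t^2e^{iN}(iM-D_yD_y^T)$. Writing squared norms with an independent copy of $X$ gives
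$$E_g\|\nabla^2\Phi\|^2\le\frac Kp\,E|r\langle M,M'\rangle|+Kp\,E(|r|\kappa),\qquad\kappa=|ff'|\,\frac{E_g(D_y^TD_y')^2}{p^2}.$$
The first term is $O(p^{-1/2})$ by (A5) and the Cauchy–Schwarz inequality.

Where $f\ne0$, we have $E_g|D_y|^4\le K(|D_\theta|^4+t^4\|M\|^4)\le Kp^2$. Hence $\kappa\le K$. Also $E\kappa\le KmE_g|y|^4/p^2\le K/p$. So the second term is $o(1)$ by (A4).

Since $\mathrm{tr}(M)=0$, the function $E(vN_2U)$ is orthogonal to the affine functions. The bound used for the first term therefore also gives $E(vN_2U)\approx0$.

*Step 2: The affine part.* The nonzero eigenvalues of $M$ are plus and minus the nonzero singular values of $X$, each repeated $k$ times. Gaussian integration gives
$$\mu:=E_ge^{iN}=\rho^{-1}\exp\{-\tfrac12t^2D_\theta^T(I-it^2M)^{-1}D_\theta\},$$
$$E_g(ge^{iN})=i\mu t(I-it^2M)^{-1}D_\theta.$$
Here $\|t^2M\|_{op}\le\sigma^2\delta\to0$ and $t^2|D_\theta|^2=\sigma^2\tau$. Since $h(\tau)=\chi(\tau)=0$ for $\tau\ge2L$, it follows that, uniformly in $X$ and $\theta$,
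$$|\rho h(\tau)\mu-\chi(\tau)|\to0,\qquad|\rho h(\tau)E_g(ge^{iN})-i\chi(\tau)tD_\theta|\to0.$$
Together with Step 1 and (A6), this yields
$$\Phi(g)\approx E\{w\chi(\tau)e^{iV_\theta}(1+iN_1)U\}.$$

*Step 3: Removing $\theta$.* Put $\hat\tau=(|D_y|^2-t^2\|M\|^2)/p$. Then
$$EE_g(\hat\tau-\tau)^2=p^{-2}E\big(4t^2|MD_\theta|^2+2t^4\|M^2\|^2\big)\le K\delta^2.$$
The vector
$$\Psi_{w,v}(y)=E\{(w\rho h(\hat\tau)e^{iV_y}-ivV_y)U\}$$
involves $\theta$ only through $y$. By (A6) and the first two steps,
$$\Psi_{w,v}(y)\approx S+it\,E\{(we^{iV_\theta}-v)UD_\theta^T\}g-E\{w(1-\chi(\tau))e^{iV_\theta}(1+iN_1)U\}.$$
The second term on the right has $L^2(g)$ norm $\sigma\Delta$. By (A6), the third has norm at most
$$(1+2\sigma R)\|1-\chi(\tau)\|_2\le(1+2\sigma R)(2kR^2/L)^{1/2}.$$
Choose $L$ so that this is at most $\sqrt\eta$. Then, for large $n$ and all $(\theta,w,v)$ with $\Delta\le\eta$,
$$E_g|\Psi_{w,v}(y)-S|^2\le9\eta.$$

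*Step 4: Covering.* With probability at least $1/2$, both $|\Psi_{w,v}(y)-S|\le5\sqrt\eta$ and $|y|\le K$. For $|y|\le K$, the map $(w,v)\mapsto\Psi_{w,v}(y)$ is uniformly Lipschitz in the supremum norm by (A6), so its range is small.

Apply Lemma 1 with $\epsilon=6\sqrt\eta$. The set $\{S:\Delta\le\eta\}$ is covered by $\exp\{R^2\eta p+o(p)\}$ balls of radius $12\sqrt\eta$, whose centers $S_0$ satisfy $|S_0|\le1+R^2$. The spherical cap bound, applied to real and imaginary parts, gives
$$P\big(|\alpha_l^TS_0|>2R\sqrt\eta\,|S_0|\big)\le4e^{-2R^2\eta p}.$$
A union bound finishes the proof, since $2R(1+R^2)+12\le16R^3$. ∎

The next lemma makes $\Delta$ small. It uses the energy increment method of Frieze and Kannan [5].

**Lemma 4.** *Fix $J$ and $\eta>0$. There is a collection $\mathcal P$ of $e^{o(p)}$ partitions of the sample space of $X$, each with at most $K$ cells, with the following property. For any $\theta_1,\dots,\theta_J$ of norm at most $R$, some $\mathcal B\in\mathcal P$ satisfies*
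$$p^{-1/2}\left\|E\left[w\{e^{iV_\theta}-E(e^{iV_\theta}\mid\mathcal B)\}UD_\theta^T\right]\right\|\le\eta$$
*for all $\theta\in\{\theta_1,\dots,\theta_J\}$, all $U\in\{U_1,\dots,U_{d_r}\}$, and all $\mathcal B$-measurable $w$ with $|w|\le1$.*

**Proof of Lemma 4.** Let $\epsilon=\eta^2/(16R)$, and let $\mathcal Q$ now include all choices of $U$. Truncate and round the centers of a cover from Lemma 2. This gives a list of $e^{o(p)}$ functions, each bounded by $K$ and taking at most $K$ values, that approximates $\mathcal Q$ within $\epsilon$ in $L^1$.

Start with the trivial partition $\mathcal B$. Suppose the inequality fails for some $\theta$, $U$ and $w$. Put $f=e^{iV_\theta}-E(e^{iV_\theta}\mid\mathcal B)$ and $A=E(wfUD_\theta^T)$. The real and imaginary parts of $A$ have operator norm at most $2R$, and
$$\eta^2<\|A\|^2/p=E(wf\,U^T\bar AD_\theta/p).$$
So $|E(wfQ)|>4\epsilon$ for some $Q\in\mathcal Q$. Since $|f|\le2$, we get $|E(wf\tilde Q)|>2\epsilon$ for some $\tilde Q$ in the list.

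Refine $\mathcal B$ to $\mathcal B^+$ by the level sets of $\tilde Q$. Then $\|E(f\mid\mathcal B^+)\|_2\ge2\epsilon/K$. Hence $\sum_j\|E(e^{iV_{\theta_j}}\mid\mathcal B)\|_2^2$, which never exceeds $J$, increases by at least $4\epsilon^2/K^2$. The process stops after a bounded number of steps. Let $\mathcal P$ consist of all partitions generated by at most that many functions from the list. ∎

**Proof of Proposition 2.** Write $V=vec(a^TXb)$. Enumerate the rational pairs $(s,u)\in\mathbb R^{d_ld_r}\times\mathbb R^{d_1d_2}$, and consider the first $J$. Viewing $s$ and $u$ as matrices,
$$\langle s,Z\rangle+\langle u,V\rangle=\langle\alpha s\beta^T+aub^T,X\rangle=V_\theta$$
for some $\theta$ with $|\theta|^2=|s|^2+|u|^2+k$. Let $R$ bound these $J$ norms, and choose $\eta$ with $16R^3\sqrt\eta\le1/J$.

Take $\mathcal P$ from Lemma 4. Let $\mathcal F$ consist of all functions bounded by one that are measurable for some partition in $\mathcal P$. This class is small in the supremum norm. Neither $\mathcal P$ nor $\mathcal F$ depends on $\alpha$, $a$ or $b$.

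For a cell $B$, each entry of $E(1_BZZ^T)$ has the form $\alpha_{l_1}^TE(1_BU_{j_1}U_{j_2}^T)\alpha_{l_2}$, which is a 2-Lipschitz function of $\alpha$. It deviates from its mean by more than $\epsilon$ with probability at most $Ke^{-p\epsilon^2/K}$ ([10], Section 2.1). By (A3), that mean is the corresponding entry of $P(B)I+o(1)$, uniformly in $B$. There are only $e^{o(p)}$ cells in all, so
$$\max_{\mathcal B\in\mathcal P}E\|E(ZZ^T\mid\mathcal B)-I\|\to0\quad\text{in probability over }\alpha.\tag{A7}$$

Given $(\alpha,a,b)$, choose $\mathcal B$ by Lemma 4 and define
$$C=E(VZ^T\mid\mathcal B).$$
For $\mathcal B$-measurable $w$ with $|w|\le1$, put $v=wE(e^{iV_\theta}\mid\mathcal B)$. Then $\Delta\le\eta$, and
$$E(vV_\theta Z)=E\{we^{iV_\theta}E(V_\theta Z\mid\mathcal B)\}=E\left[we^{iV_\theta}\{E(ZZ^T\mid\mathcal B)s+C^Tu\}\right].$$
The coordinates of $Z$ are the variables $\alpha_l^TU_j$. By Lemma 3 and (A7), the following therefore holds with probability tending to one over $\alpha$. For all $a,b$, all such $w$, and the first $J$ pairs $(s,u)$, every coordinate of
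$$E\{we^{i(s^TZ+u^TV)}(Z-is-iC^Tu)\}\tag{A8}$$
has modulus at most $2/J$.

Let $J\to\infty$ so slowly that this probability still tends to one. Take any sequence $\alpha$ in the resulting events, and any sequence $(a,b)$. The triples $(Z,V,C)$ are tight, and $E|Z|^2$ is bounded. Pass to a subsequential limit, again denoted by $(Z,V,C)$. In the limit, (A8) vanishes for all rational $(s,u)$ and all $w=\psi(C)$ with $\psi$ continuous and compactly supported.

For almost every $c$, the characteristic function $\phi_c$ of $(Z,V)$ given $C=c$ therefore satisfies
$$\nabla_s\phi_c(s,u)=-(s+c^Tu)\phi_c(s,u).$$
This holds first at rational points, and then everywhere by continuity. Solving gives
$$\phi_c(s-c^Tu,u)=e^{-|s|^2/2}\phi_c(-c^Tu,u).$$
The left side is the conditional characteristic function of $(Z,W)$, where $W=V-CZ$. So $Z$ is standard normal and independent of $(C,W)$. Every subsequential limit of $(Z,V)$ thus lies in $\mathcal R$, which proves (3).

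Finally, suppose $(G,C_nG+W_n)$ converges in law. Then $C_n(G-G')$ is tight, hence so are $C_n$ and $W_n$. Taking a convergent subsequence shows that $\mathcal R$ is closed. ∎

### Proof of consistency

**Proof of Proposition 3.** Take $d_1=d_2=d$ and fix a sequence $(\alpha,\beta)$ satisfying (3). Since $Z$ converges in law to $G$ and $E|Z|^2=E|G|^2$, the variables $|Z|^2$ are uniformly integrable. By Assumption 3, so are the variables $Y$.

*Continuity.* Put $\psi_\ell(y)=e^{i\langle\cdot,y\rangle}-1$, an element of $L^2(dv/(c_\ell|v|^{1+\ell}))$. Then $\|\psi_\ell(y)-\psi_\ell(y^*)\|^2=2|y-y^*|$. By (1), $\mathcal V(V,Y)$ is the norm of
$$E\{\psi_1(V)\otimes\psi_\ell(Y)\}-E\psi_1(V)\otimes E\psi_\ell(Y).$$
By coupling and the Cauchy–Schwarz inequality, $\mathcal V$ is continuous under weak convergence together with convergence of first absolute moments. This topology is generated by the integrals of countably many Lipschitz functions. The laws $\nu_T$ of $(\langle T,X\rangle,Y)$, for all $n$ and all $T$ as in (2), lie in a compact set.

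*Uniform convergence.* Let $\hat\nu_T$ be the empirical law and let $\varphi$ be 1-Lipschitz. The contraction principle ([11], Theorem 4.12) says that applying contractions that vanish at zero to the terms of a Rademacher sum at most doubles its expected absolute supremum. Combined with symmetrization and $EX=0$, it gives
$$E\sup_T\left|\int\{\varphi(v,y)-\varphi(0,y)\}\,d(\hat\nu_T-\nu_T)\right|\le8\sqrt d\,E\|\bar X\|_{op}\to0.$$
The variables $\varphi(0,Y)$ obey the weak law of large numbers, by uniform integrability. By continuity and compactness, $\mathcal V_n-\mathcal V$ tends to zero in probability, uniformly in $T$.

Let $\Gamma^*$ be the value of $\Gamma$ on $\mathcal M$. Comparing $T_n$ with $\alpha c\beta^T$ for some $c\in\mathcal M$ shows that the population criterion at $T_n$ is at least $\Gamma^*-o_P(1)$. It therefore suffices to prove the conclusion for deterministic sequences $T$ with $\liminf\mathcal V(\langle T,X\rangle,Y)\ge\Gamma^*$.

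*Identification.* By the singular value decomposition of $T$ and Proposition 2, every subsequence has a further subsequence along which
$$(Z,\langle T,X\rangle,Y)\to(G,\langle C,G\rangle+W,Y_0)\quad\text{in law}.$$
Here $(C,W)$, $G$ and $\varepsilon$ are independent. Fatou's lemma gives $E\|C\|^2+EW^2\le1$.

Let $\gamma_c(u,v)$ be the function inside the modulus in (1) for the pair $(\langle c,G\rangle,Y_0)$. Let $\|\cdot\|_*$ be the weighted $L^2$ norm in (1). Then $\|\gamma_c\|_*=\Gamma(c)$, and a change of variable in $u$ gives $\Gamma(\lambda c)=|\lambda|^{1/2}\Gamma(c)$. This is the scaling used in [15] for a constant slope. Conditioning on $(C,W)$, we obtain
$$\Gamma^*\le\mathcal V(\langle C,G\rangle+W,Y_0)=\|E(e^{iuW}\gamma_C)\|_*\le E\Gamma(C)\le\Gamma^*E\|C\|^{1/2}\le\Gamma^*.\tag{A9}$$

We have $\Gamma^*>0$, since otherwise all unit $c$ would give the same product law. Equality in (A9) therefore forces $\|C\|=1$, $W=0$ and $C\in\mathcal M$ almost surely. It also gives
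$$E\|\gamma_C-E\gamma_C\|_*^2=E\|\gamma_C\|_*^2-\|E\gamma_C\|_*^2=0.$$
For unit $c$, the function $\gamma_c$ determines the law of $(\langle c,G\rangle,Y_0)$. By hypothesis, $C$ is then equal to a constant $c\in\mathcal M$. By Assumption 1 and uniform integrability,
$$\langle T,\alpha c\beta^T\rangle=E\{\langle T,X\rangle\langle c,Z\rangle\}\to E\langle c,G\rangle^2=1.$$
Both matrices have norm one, so their distance tends to zero. ∎

**Proof of Corollary 1.** Here $\Gamma^*=\mathcal V(G,Y_0)>0$. That is all that was used to deduce $|C|=1$ and $W=0$ from (A9), and these give (i). If the link is not even, Proposition 3 applies with $\mathcal M=\{1,-1\}$ and gives (ii). ∎

### Proof of Proposition 4

Take $X=\sqrt kP_\xi\Xi$ from Model 1. For signs $\epsilon_1,\dots,\epsilon_k$, put $\alpha_\epsilon=\sum_j\epsilon_jP_j\alpha$. Then $\alpha_\epsilon^TX\beta=\epsilon_\xi Z$.

For almost every $\alpha$, the variable $Z$ has a density. For an even link, $F(z,\varepsilon)$ and $F(-z,\varepsilon)$ have the same law for almost every $z$. Hence $(\alpha_\epsilon,\beta)$ and $(\alpha,\beta)$ give the same law of $(X,Y)$. Moreover, $\alpha_\epsilon$ is uniform when $\alpha$ is. Averaging over the signs,
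$$E(\hat\alpha^T\alpha)^2=E\sum_j(\hat\alpha^TP_j\alpha)^2\le E\max_j|P_j\alpha|^2\le\Big(\sum_jE|P_j\alpha|^4\Big)^{1/2}=O(k^{-1/2}).\qquad∎$$
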